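\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ST}{\mathrm{STAB}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\begin{document}
\title{The planar graphs on which the odd-cycle relaxation of the vertex cover problem is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear program with edge and odd-cycle inequalities solves the vertex cover problem for all nonnegative weights precisely on the t-perfect graphs. We prove that a planar graph is t-perfect if and only if it has no t-minor that is an odd wheel or the square of the 10-cycle. It follows that planar graphs satisfy a conjecture of Bruhn and Fuchs, which characterizes t-perfection by the fractional chromatic numbers of t-minors. Further, we show that this conjecture is false in general. The counterexample is a minimally t-imperfect graph on 15 vertices whose unweighted relaxation has five active edges at every optimum.
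\end{abstract}

\newpage
\section{Introduction}

Let $G=(V,E)$ be a finite simple graph with nonnegative vertex weights $w$. The \emph{vertex cover problem} (VCP) asks for a set of vertices of least weight that meets every edge. Approximating VCP within any constant factor below 2 is hard under the unique games conjecture \cite{kr}, and a recent preprint proves NP-hardness \cite{oa}. Better guarantees must therefore come from the structure of $G$.

Han, Punnen and Ye \cite{hpy} looked for such structure in the extreme points of the extended linear programming relaxation
\[
(ELP)\qquad
\begin{array}{lll}
\min & \sum_{v\in V}w_v\bar x_v\\
s.t. & \bar x_u+\bar x_v\ge1, & uv\in E,\\
& \sum_{v\in C}\bar x_v\ge (|C|+1)/2, & C\mbox{ an odd cycle},\\
& 0\le \bar x_v\le 1, & v\in V.
\end{array}
\]
They call an edge \emph{active} if its inequality holds with equality. Their algorithm eliminates active edges, and it is exact on some specially structured graphs. They also point to a troublesome configuration: $n$ linearly independent tight odd cycles on $n$ vertices. We use active edges and this configuration to determine, for planar graphs, when ELP itself is exact.

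Put $x=1-\bar x$, and let $P(G)$ be the image of the feasible region of ELP. It contains the convex hull $\ST(G)$ of the stable sets. The graph is \emph{t-perfect} if $P(G)=\ST(G)$, that is, if ELP gives the optimal value of VCP for all $w\ge0$. This class goes back to Chv\'atal \cite{chv}; see \cite[Chapter 68]{sch}. A \emph{t-contraction} at a vertex with a stable neighbourhood contracts all edges at that vertex. A \emph{t-minor} is obtained by vertex deletions and t-contractions. Every t-minor of a t-perfect graph is t-perfect \cite{gs}. A t-imperfect graph is \emph{minimally t-imperfect} if all its proper t-minors are t-perfect. Examples are the odd wheels, including $K_4$, and the square $C_{10}^2$ of the 10-cycle, which is the pentagonal antiprism \cite{bs,bf}.

\vskip 5pt
No complete list of the minimally t-imperfect graphs is known. Series-parallel graphs are t-perfect \cite{bu}, and Gerards and Shepherd \cite{gs} described the graphs all of whose subgraphs are t-perfect. Shepherd \cite{she} treated near-bipartite graphs. The excluded t-minors are known for claw-free graphs \cite{bs}, $P_5$-free graphs \cite{bf} and fork-free graphs \cite{cw}. The closest result for planar graphs is due to Benchetrit and Bruhn \cite{bb}, who showed that odd wheels account for all obstructions in plane triangulations.

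Let $\chi_f$ denote the fractional chromatic number. If a t-perfect graph $H$ has a shortest odd cycle of length $2k+1$, then $\frac{k}{2k+1}\mathbf 1\in P(H)=\ST(H)$, and hence
\begin{equation}\label{bf}
\chi_f(H)=2+1/k .
\end{equation}
Bruhn and Fuchs \cite{bf} conjectured that a graph is t-perfect if and only if all its non-bipartite t-minors satisfy (\ref{bf}). The conjecture is also recorded in \cite{ccdot}.

\vskip 5pt
We show that the odd wheels and $C_{10}^2$ are the only planar minimally t-imperfect graphs (Theorem \ref{planar}). This is the counterpart, for t-perfection, of Tucker's strong perfect graph theorem for planar graphs \cite{tuc}. It proves the Bruhn--Fuchs conjecture for planar graphs. We then disprove the conjecture for general graphs (Theorem \ref{counter}). Active edges explain the difference. In a planar minimal obstruction they cannot occur at a fractional extreme point, while the counterexample is built around them.

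\vskip 5pt
We write $x(U)=\sum_{v\in U}x_v$. The \emph{slack} of an edge $e=uv$ is $y_e(x)=1-x_u-x_v$, and $y(W)$ is the total slack along a walk $W$. The inequality of an odd cycle $C$ reads $y(C)\ge1$. On $P(G)$ it holds for every odd closed walk.

\section{Active Edges and Tight Cycles}\label{s2}

This section does not use planarity. Its method is the dimension count in the proof of Lehman's theorem on minimally non-ideal matrices \cite{leh,sey}, which we carry out after contracting the active edges. Throughout, $G$ is minimally t-imperfect and $x$ is a fractional extreme point of $P(G)$. Thus $G$ is connected and $x\notin\ST(G)$.

\begin{lemma}\label{l1}
Every vertex $v$ satisfies $0<x_v<1$ and is incident with an inactive edge.
\end{lemma}
\begin{proof}
If $x_v=0$, then $x\in\ST(G)$ because $G-v$ is t-perfect. If $x_v=1$, then a neighbour has value 0. Suppose that all edges at $v$ are active. Its neighbours have value $1-x_v$, so a triangle through $v$ would violate its inequality. Let $G'$ be the t-contraction at $v$, and give the new vertex the value $1-x_v$. Every odd cycle of $G'$ comes from an odd cycle of $G$ with the same slack. So the new point lies in $P(G')=\ST(G')$. Write it as a convex combination of stable sets. In each set, replace the new vertex by $N(v)$ if it is present, and add $v$ otherwise. This gives $x\in\ST(G)$, a contradiction.
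\end{proof}

\noindent\textbf{Contracting the active edges:} A \emph{block} is the vertex set of a component of the spanning subgraph formed by the active edges. Let $m$ be the number of blocks. There is no odd cycle of active edges. So every block has two \emph{sides}, on which $x$ takes values $\xi$ and $1-\xi$. One side is empty if the block is a single vertex. Let $\A$ be the affine space in which the active edges have slack zero. It has one coordinate for each block.

By Lemma \ref{l1}, no odd closed walk has slack $1-2x_u$ for a vertex $u$. Hence there is no inactive edge inside a block. Moreover, two edges joining the same two blocks attach to the same sides. Indeed, if the sides differed in exactly one of the blocks, we would get an odd closed walk of slack $1-2x_u$. If they differed in both, the two positive slacks would add up to zero.

Let $\Gamma$ be the simple graph obtained by contracting each block. An edge $f$ of $\Gamma$ attaches to a definite side at each end. It has a slack function $y_f$ on $\A$, and $y_f(x)>0$. A closed walk of $\Gamma$ \emph{turns} at a block if it enters and leaves on the same side. It lifts, using active edges, to a closed walk of $G$ with the same slack. The length of the lift has the parity of the number of turns, and we call the walk \emph{odd} if this number is odd.

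An odd closed walk of $\Gamma$ is \emph{tight} if its slack at $x$ is 1. It must then be a cycle, since otherwise it would split into two closed walks, one of them odd and of slack less than 1. The \emph{equation} of a tight cycle $C$ is $y(C)=1$. It involves the coordinate of a block exactly when $C$ turns there. Since $x$ is an extreme point, it is the only solution of these equations in $\A$.

For a block $K$, let $\rho(K)$ be the number of tight cycles through $K$. Let $\A_K$ be the affine space, in the coordinates of the other blocks, defined by the tight cycles that miss $K$. Put $\Phi_K=\A_K\cap P(G-K)$. This is a face of $P(G-K)$, so it has integral extreme points.

\begin{lemma}\label{l2}
\begin{itemize}
\item[(a)] There are exactly $m$ tight cycles. They are chordless and their equations are independent.
\item[(b)] No tight cycle contains all blocks, and no block lies on all tight cycles. If $C$ misses $K$, then $\rho(K)=|C|$.
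\item[(c)] If $C$ misses $K$, the map $z\mapsto(y_f(z))_{f\in E(C)}$ is injective on $\A_K$ and sends $\Phi_K$ onto the standard simplex.
\item[(d)] Two distinct tight cycles are disjoint or meet in a path, possibly a single block.
\end{itemize}
\end{lemma}
\begin{proof}
A chord $f$ of a tight cycle $C$ splits it into paths $Q_1,Q_2$, with $Q_1+f$ odd and $Q_2+f$ even. In an even closed walk of $G$, the two classes of alternate edges have the same total slack. So $y_f=y(Q_2)-2y(Z)$ on $\A$ for some $Z\subseteq E(Q_2)$. At $x$ we have $1\le y(Q_1+f)=1-2y(Z)$. Therefore $Z=\emptyset$, and $y_f=y(Q_2)$ on $\A$.

Suppose that $C$ contains all blocks. In any tight cycle, replace each chord of $C$ by its path $Q_2$. The equation is unchanged, and we get a tight walk inside $C$, which must be $C$. So there is only one equation, although $m\ge3$. Thus every tight cycle misses a block.

Take a \emph{basis}, that is, $m$ tight cycles with independent equations. For the moment, define $\rho$, $\A_K$ and $\Phi_K$ using the basis only. Then $\dim\A_K=\rho(K)-1$. Let $C$ be a basis cycle missing $K$. The map in (c) sends the extreme points of $\Phi_K$ to unit vectors, and the restriction of $x$ to a positive vector. So it sends $\Phi_K$ onto the simplex, and $\rho(K)\ge|C|$. Summing over the pairs in which a basis cycle $C$ misses a block $K$ gives
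\begin{equation}\label{dbe}
m=\sum_{K\notin C}\frac1{m-|C|}\le\sum_{K\notin C}\frac1{m-\rho(K)}\le m .
\end{equation}
Equality holds throughout. This proves (b) and (c) for every basis.

Suppose that exchanging $C$ for $C'$ turns one basis into another. We claim that $C$ and $C'$ have the same blocks. If some common basis cycle misses $K$, then by (b) the two bases give the same $\rho(K)$, so $K\in C$ if and only if $K\in C'$. Otherwise both $C$ and $C'$ miss $K$, again by (b). This proves the claim. Every tight cycle lies in a basis. If it had a chord $f$, it could be exchanged for the shorter cycle $Q_1+f$. So tight cycles are chordless. A tight cycle outside a given basis could be exchanged for some member, and would then equal that member. This proves (a).

For (d), let $C$ and $C'$ both contain $K$ and $K'$. Fix a vertex in each of these two blocks, and give a $K$--$K'$ path the parity of its lift between those vertices. Split $C=Q_0+Q_1$ and $C'=Q_0'+Q_1'$ into an even and an odd path. The odd closed walks $Q_0'+Q_1$ and $Q_0+Q_1'$ have slack functions adding up to $y(C)+y(C')$. So both are tight cycles. By independence they are $C$ and $C'$ in some order. Hence $Q_0=Q_0'$ or $Q_1=Q_1'$, and $C\cap C'$ is connected.
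\end{proof}

\begin{lemma}\label{l3}
Let $Z$ be a set of blocks that some tight cycle misses, and let $K\in Z$. Then at least $|Z|+\rho(K)-1$ tight cycles meet $Z$.
\end{lemma}
\begin{proof}
By Lemma \ref{l2}(c), two points of $\A_K$ that agree outside $Z$ are equal. So at least $|Z|-1$ of the tight cycles that miss $K$ meet $Z$.
\end{proof}

\noindent\textbf{Regularity:} A tight triangle turns at all three of its blocks, since with one turn its slack would be of the form $1-2x_u$. The next two lemmas use this observation.

\begin{lemma}\label{l4}
If $G$ is not an odd wheel, there is an integer $r\ge3$ such that every tight cycle has length $r$ and every block lies on $r$ tight cycles.
\end{lemma}
\begin{proof}
By Lemma \ref{l2}(b), it suffices to show that the lengths are equal. Suppose not, and let $r_1$ be one of them. Let $\B_1$ consist of the tight cycles of length $r_1$, and $\B_2$ of the others. Let $V_1$ consist of the blocks with $\rho=r_1$, and $V_2$ of the others. Every cycle in $\B_1$ contains $V_2$, and every cycle in $\B_2$ contains $V_1$. The count (\ref{dbe}), restricted to each class, gives $|\B_i|=|V_i|$.

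Let $C\in\B_1$ and $C'\in\B_2$. These chordless cycles together contain all blocks. So an interior block $K$ of the path $C\cap C'$ would have degree two in $\Gamma$. For a neighbour $K'$ of $K$, the set $\{K,K'\}$ would meet only the $\rho(K')$ tight cycles through $K'$, contrary to Lemma \ref{l3}. Hence
\[
|C\cap V_1|+|C'\cap V_2|=|C\cap C'|\le2 .
\]

First suppose that both terms are 1 for all choices of $C$ and $C'$. Then $V_2$ induces a path. Since $|\B_1|=|V_1|$, every block of $V_1$ is adjacent to both ends of this path. Since $|\B_2|=|V_2|$, such an end forms a chordless cycle with $V_1$. So $|V_1|=2$, and similarly $|V_2|=2$. All lengths are then 3, a contradiction.

By symmetry we may now assume that some $C\in\B_1$ has block set $V_2$. Chordlessness gives $\B_1=\{C\}$, so $V_1$ is a single block. Each of the other $m-1$ tight cycles consists of this block and a path of $C$ between consecutive neighbours of it. Hence $\Gamma$ is a wheel, and all the triangles through its hub are tight. These triangles turn everywhere. So at each block all edges of $\Gamma$ attach to one side, and the other side is empty by Lemma \ref{l1}. Thus $G=\Gamma$. The rim $C$ is odd, so $G$ is an odd wheel.
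\end{proof}

\begin{lemma}\label{l5}
If $r=3$, then there is no active edge and $x=\frac13\mathbf1$. Moreover, $G$ has exactly $|V|$ triangles, every vertex lies in exactly three, and $G-v$ is 3-colourable for every vertex $v$.
\end{lemma}
\begin{proof}
We first show that the three tight triangles through a block $K$ turn on the same side. Suppose that two turn on side $A$ and one, $T$, on side $B$. Choose distinct $v,v'\in K$ such that $K-v$ and $K-v'$ are connected.

The restriction of $x$ to $G-v$ is the mean of a random stable set. This set has slack zero on the active edges of $G-v$, so it determines a random $0,1$ point $X\in\A$ with mean $x$. We have $y_f(X)\ge0$ whenever $f$ is represented by an edge of $G-v$. If all edges of a tight cycle $C$ are of this kind, then $y(C)$ at $X$ is a positive odd integer with mean 1. So $X$ satisfies the equation of $C$. In particular, outside $K$ the point $X$ is an extreme point of the simplex $\Phi_K$. Its distribution there is determined by its mean, and all three extreme points occur.

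If $v\in B$, then $X$ also satisfies the equations of the two triangles that turn on $A$. It then lies on a line, which is impossible. So $v\in A$, and likewise $v'\in A$. Now $X$ satisfies the equation of $T$, which determines the coordinate of $K$ from the others. Thus $v$ and $v'$ give the same distribution. Every edge of $\Gamma$ is represented in $G-v$ or in $G-v'$. So $X$ is a random stable set of $G$, contrary to $x\notin\ST(G)$.

The point with value $\frac13$ on every turning side now satisfies all equations, so it is $x$. A vertex on another side would have value $\frac23$, and all its edges would be active. By Lemma \ref{l1} there is no such vertex. Hence $G=\Gamma$ and every triangle is tight. Finally, by Lemma \ref{l2}(c), the restriction of $x$ to $G-v$ is the average of three stable sets. These partition $V-v$.
\end{proof}

When $r=3$ we also get high connectivity. The first assertion below is essentially the case $\omega=3$ of Seb\H{o}'s theorem on partitionable graphs \cite{seb}. We need the case of equality as well.

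\begin{lemma}\label{l6}
Let $r=3$, and let $A,X,B$ partition $V$. Suppose that $A$ and $B$ are nonempty and no triangle meets both. Then $|X|\ge4$. If $|X|=4$, every vertex of $X$ lies in a triangle meeting $B$, and the triangles meeting $A$ have exactly six incidences with $X$.
\end{lemma}
\begin{proof}
By Lemma \ref{l3}, at least $|A|+2$ triangles meet $A$ and at least $|B|+2$ meet $B$. There are $|V|$ triangles, so $|X|\ge4$. If $|X|=4$, both bounds are attained, and the number of incidences is $3(|A|+2)-3|A|=6$. A vertex of $X$ in no triangle meeting $B$ could be moved to $A$, leaving $|X|=3$.
\end{proof}

\section{Planar Graphs}\label{s3}

In this section $G$ is a planar minimally t-imperfect graph other than an odd wheel. We show that $G=C_{10}^2$.

\begin{lemma}\label{l7}
$r=3$.
\end{lemma}
\begin{proof}
Draw $\Gamma$ in the plane. If $C$ and $C'$ are tight cycles, the part of $C'$ that is not on $C$ is connected by Lemma \ref{l2}(d). So the open discs bounded by the tight cycles are pairwise nested or disjoint. If they are all disjoint, the incidence graph of blocks and tight cycles is planar, bipartite and $r$-regular. This gives $r=3$.

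Otherwise take a minimal disc that contains another, with boundary $C_0$. The tight cycles $C_1,\dots,C_j$ inside it bound disjoint discs. Let $I$ be the set of blocks strictly inside $C_0$. It is nonempty because $C_0$ is chordless, and each of its blocks lies on $r$ of $C_1,\dots,C_j$. Suppose that $s$ of these cycles meet $C_0$. If $s=0$, we again have an $r$-regular planar bipartite incidence graph.

Let $s>0$. The $s$ cycles meet $C_0$ in edge-disjoint paths, so $rj\le r|I|+r+s$. Take the incidence graph of $I$ and $C_1,\dots,C_j$, and join one more node, placed outside $C_0$, to these $s$ cycles. This graph is planar and bipartite. Therefore
\[
r|I|+s\le 2(|I|+j+1)-4\le4|I|+2s/r<4|I|+s ,
\]
and $r=3$.
\end{proof}

Lemmas \ref{l5} and \ref{l6} now apply. As $G\ne K_4$, the graph $G$ is 4-connected. Fix a plane drawing. Every triangle bounds a face, so every vertex lies on exactly three triangular faces. The following observation is the ``loose odd wheel'' obstruction of \cite{bb}.

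\begin{lemma}\label{l8}
No chordless odd cycle of $G-u$ contains two edges that form triangles with $u$.
\end{lemma}
\begin{proof}
The neighbours of $u$ would cut such a cycle into paths. The number of odd paths is odd and at least two, hence at least three. In the subgraph induced by $u$ and the cycle, t-contractions at vertices of degree two shrink each odd path to an edge and each even path to a vertex. The result is an odd wheel, contrary to the choice of $G$.
\end{proof}

\noindent\textbf{Links:} The \emph{link} $\Lambda(u)$ is the cycle bounding the union of the faces at $u$. It is chordless, since the ends of a chord would form a cutset with $u$. By Lemma \ref{l8} it is even. Its length is $\sum_{F\ni u}(|F|-2)$. Consequently,
\begin{equation}\label{odd}
\mbox{every vertex lies on an odd number of odd faces of length at least 5.}
\end{equation}

\noindent\textbf{The ring around an odd face:} Let $F=u_1\cdots u_\ell$ be an odd face with $\ell\ge5$. Indices are taken modulo $\ell$. Let $E_i$ be the other face containing the edge $u_iu_{i+1}$, and let $O_i$ be the path $E_i-\{u_i,u_{i+1}\}$. The path $A_i=\Lambda(u_i)-V(F)$ has the form
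\[
A_i=O_{i-1}M_iO_i ,
\]
where $M_i$ runs along the faces at $u_i$ other than $F,E_{i-1},E_i$. The path $M_i$ has at least one edge, because $u_i$ has degree at least four.

For non-consecutive $i,j$, a common vertex of $A_i$ and $A_j$ would form a cutset with $u_i$ and $u_j$. So would a common vertex of $A_i$ and $A_{i+1}$ outside $O_i$, with $u_i$ and $u_{i+1}$. Hence $R=M_1O_1M_2O_2\cdots M_\ell O_\ell$ is a cycle. All its chords are drawn on the side away from $F$.

An edge joining two vertices of $R$ splits $R$ into two \emph{arcs}. Since chords do not cross, arcs determined by such edges have the following property:
\begin{equation}\label{nest}
\mbox{two arcs that share an edge and do not cover $R$ are nested.}
\end{equation}
We say that an arc \emph{misses} $M_i$ if it contains no edge of $M_i$.

\begin{lemma}\label{l9}
For non-consecutive $i,j$, some edge joins $A_i$ to $A_j$. Moreover, $\ell=5$.
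\end{lemma}
\begin{proof}
In $F$, replace $u_i$ by $A_i$ and $u_j$ by $A_j$. The new cycle has the parity of $|F|+|\Lambda(u_i)|+|\Lambda(u_j)|$, so it is odd. It contains the three edges that form triangles with $u_i$. By Lemma \ref{l8} it has a chord. The two links are chordless, so the chord joins $A_i$ to $A_j$.

Suppose that $\ell\ge7$. Choose an edge between $A_i$ and $A_{i+3}$. Let $I_i$ be its arc that contains $M_{i+1}$ and $M_{i+2}$. It misses $M_{i+4},\dots,M_{i+\ell-1}$. By (\ref{nest}), $I_i$ and $I_{i+1}$ are nested. If $I_i$ is a longest of these arcs, it therefore contains $M_{i+3}$. So does $I_{i+2}$, and both miss $M_{i+6}$. But only $I_i$ contains $M_{i+1}$, and only $I_{i+2}$ contains $M_{i+4}$. This contradicts (\ref{nest}).
\end{proof}

Call a vertex \emph{light} if it has degree four, and \emph{heavy} otherwise. If $u_i$ is light, its three faces other than $F$ are triangles. Then $O_{i-1}$ and $O_i$ are single vertices $o_{i-1}$ and $o_i$, and $M_i$ is the edge between them. Every 3-colouring of these three triangles satisfies
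\begin{equation}\label{col}
u_{i-1}\equiv o_i\quad\mbox{and}\quad o_{i-1}\equiv u_{i+1},
\end{equation}
where $\equiv$ means equal colours. If $u_i$ is heavy, it has a neighbour in the interior of $M_i$.

\begin{lemma}\label{l10}
Let $u_i$ be heavy, and let $qq'$ be any edge with $q\in A_{i-1}$ and $q'\in A_{i+1}$. If $u_{i+1}$ is light, then $q\notin O_{i-1}$. If $u_{i-1}$ is light, then $q'\notin O_i$.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first statement. Here $q'\in\{o_i,o_{i+1}\}$. Suppose that $q\in O_{i-1}$. Draw a closed curve from $u_i$ through $E_{i-1}$ to $q$, along the edge to $q'$, along $R$ to $o_i$, and along the edge back to $u_i$. It meets $V$ in $X=\{u_i,q,q',o_i\}$. One side contains the interior of $M_i$, and the other contains $F-u_i$. Let $A$ and $B$ be the vertex sets of these sides, in this order. By Lemma \ref{l6}, $|X|=4$, so $q'=o_{i+1}$.

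Count the triangles meeting $A$ at each vertex of $X$. The vertices $o_i$ and $o_{i+1}$ each lie in two triangles with $u_{i+1}\in B$, so each contributes at most one. By Lemma \ref{l6}, $u_i$ and $q$ each contribute at most two, and the total is six. So all four bounds are attained. Thus every triangle at $u_i$ or $o_i$ either meets $A$ or is one of $u_iu_{i+1}o_i$ and $u_{i+1}o_io_{i+1}$. The partition
\[
A\cup\{u_i,o_i\},\qquad \{q,o_{i+1},u_{i+1}\},\qquad B-u_{i+1}
\]
now contradicts Lemma \ref{l6}.
\end{proof}

\begin{lemma}\label{l11}
If $G\ne C_{10}^2$, every pentagonal face has at least four heavy vertices.
\end{lemma}
\begin{proof}
Suppose first that all vertices of $F$ are light. The five $u_i$ and the five $o_i$ span a copy of $C_{10}^2$, which contains all three triangles at each of them. By Lemma \ref{l6} with $X=\emptyset$, there are no other vertices. Another edge would be a chord of the pentagon $R$ and would create another triangle. So $G=C_{10}^2$.

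Now suppose that $F$ has one, two or three heavy vertices. Delete a vertex interior to $M_i$ for some heavy $u_i$, and 3-colour the rest of $G$ by Lemma \ref{l5}. Then (\ref{col}) holds at every light vertex of $F$. For each heavy $u_i$, choose an edge $c_i$ between $A_{i-1}$ and $A_{i+1}$. Let $I_i$ be its arc that contains $M_i$. This arc misses $M_{i+2}$ and $M_{i+3}$. By Lemma \ref{l10}, it contains an edge of $M_{i-1}$ if $u_{i+1}$ is light, and an edge of $M_{i+1}$ if $u_{i-1}$ is light. Up to rotation there are three cases.

\emph{Case 1: some heavy $u_i$ has two light neighbours on $F$.} By Lemma \ref{l10}, $c_i=o_{i-2}o_{i+1}$. By (\ref{col}) both ends have the colour of $u_i$, a contradiction.

\emph{Case 2: the heavy vertices are $u_1,u_2$.} The arcs $I_1$ and $I_2$ share an edge and both miss $M_4$. By (\ref{nest}) and symmetry we may assume that $I_1\supseteq I_2\supseteq M_2$. Then $c_1$ joins $o_2$ to $o_4$ or $o_5$. The edge $o_2o_4$ would put $o_3$ in a fourth triangle. The edge $o_2o_5$ is impossible because $o_2\equiv u_4\equiv o_5$.

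\emph{Case 3: the heavy vertices are $u_5,u_1,u_2$.} Both $I_2$ and $I_5$ contain an edge of $M_1$. By (\ref{nest}), each of them is nested with $I_1$.

Suppose that $I_2\supseteq I_1$. Since $I_2$ misses $M_5$, we also have $I_5\supseteq I_1$. The arcs $I_2$ and $I_5$ share $M_1$ and are not nested, so they cover $R$. As $I_5$ misses $M_3$, the arc $I_2$ contains both $M_1$ and $M_3$. Hence $c_2$ joins $o_3\in A_4$ to a vertex of $O_5\subseteq A_1$. This contradicts Lemma \ref{l10} with $i=5$. The case $I_5\supseteq I_1$ is symmetric.

So $I_1$ contains $I_2$ and $I_5$, and $c_1=o_4o_2$. Again $o_3$ lies in a fourth triangle.
\end{proof}

\begin{theorem}\label{planar}
A planar graph is t-perfect if and only if it has no t-minor that is an odd wheel or $C_{10}^2$.
\end{theorem}
\begin{proof}
For an odd wheel or $C_{10}^2$, the point $\frac13\mathbf1$ lies in $P$ but not in $\ST$. So the condition is necessary. Planarity is preserved by t-minors. It therefore remains to show that the graph $G$ of this section is $C_{10}^2$. Suppose not.

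Give each vertex the charge $\kappa(u)=1-\frac12\deg u+\sum_{F\ni u}1/|F|$. By Euler's formula the total charge is 2. Since $u$ lies on three triangles,
\[
\kappa(u)=\frac12-\sum_{F\ni u,\ |F|\ge4}\Big(\frac12-\frac1{|F|}\Big).
\]
Let $p$ be the number of pentagonal faces at $u$. It is odd by (\ref{odd}) and Lemma \ref{l9}. If $u$ is light, then $p=1$ and $\kappa(u)=\frac15$. If $u$ is heavy and $p=1$, then $\kappa(u)\le\frac12-\frac3{10}-\frac14=-\frac1{20}$. If $p\ge3$, then $\kappa(u)\le\frac12-\frac{3p}{10}\le-\frac p{20}$.

Let every vertex divide its charge equally among its pentagons. By Lemma \ref{l11}, each pentagon receives at most $\frac15-\frac4{20}=0$. This contradicts the total of 2.
\end{proof}

Both kinds of obstruction contain triangles and have $\chi_f>3$. Together with (\ref{bf}), this gives the following.

\begin{corollary}\label{cor}
A planar graph is t-perfect if and only if each of its t-minors has fractional chromatic number at most 3. In particular, the Bruhn--Fuchs conjecture holds for planar graphs.
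\end{corollary}

\section{A Counterexample Outside the Plane}

Lemmas \ref{l5} and \ref{l7} exclude active edges in the plane. We now construct a minimal obstruction that has them.

\vskip 5pt
\noindent\textbf{The graph $H$:} The vertices are $v_j,a_j,b_j$ for $j\in\mathbb Z_5$. For each $j$:
\begin{enumerate}
\item join $v_j$ to $v_{j+2}$;
\item join each of $a_j$ and $b_j$ to both $v_j$ and $v_{j+1}$;
\item add the edge $e_j=a_{j-1}b_{j+1}$.
\end{enumerate}
The graph has 15 vertices and 30 edges. It contains 5-cycles but no triangle. A stable set meets the $v_j$ in nothing, in one vertex, or in a pair $\{v_j,v_{j+1}\}$. It contains at most one end of each $e_i$, and it misses $e_j$ if it contains the pair $\{v_j,v_{j+1}\}$. So it has at most six vertices.

For $x\in P(H)$, put
\[
p_j=x_{v_j},\qquad g_j=y_{e_j}(x),\qquad
l_j=\max\{0,\ p_j+p_{j+1}+\max(x_{a_j},x_{b_j})-1\}.
\]
Then $x(V(H))\le6$ is equivalent to $\sum p_j\le1+\sum g_j$. The inequalities below, and their rotations, follow from the indicated 5-cycles. Here $c_j$ stands for either $a_j$ or $b_j$. When an $l_j$ is zero, the edge inequalities are used instead.
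\begin{align}
p_0+p_1+x_{c_0}&\le1+g_0 && (v_0c_0v_1b_1a_4),\label{i1}\\
l_0+l_1&\le p_1 && (v_0c_0v_1c_1v_2),\label{i2}\\
p_0+p_2+l_3&\le1 && (v_0v_2v_4c_3v_3),\label{i3}\\
p_0+x_{a_4}+l_3&\le1 && (v_0a_4v_4c_3v_3),\label{i4}\\
p_1+x_{b_1}+l_2&\le1 && (v_1b_1v_2c_2v_3),\label{i5}\\
p_0+p_1+p_3&\le1+g_0 && (v_0a_4b_1v_1v_3).\label{i6}
\end{align}
Add (\ref{i1}) for $c_0=a_0$ to its rotation for $c_2=b_2$. Since $x_{a_0}+x_{b_2}=1-g_1$, we get
\begin{equation}\label{i7}
p_0+p_1+p_2+p_3\le1+g_0+g_1+g_2 .
\end{equation}

\begin{lemma}\label{l12}
$\ST(H)=\{x\in P(H): x(V(H))\le6\}$.
\end{lemma}
\begin{proof}
Let $x$ belong to the right-hand side. We first find numbers $q_j$ with
\begin{equation}\label{q}
l_j\le q_j\le g_j,\qquad q_{j-1}+q_j\le p_j,\qquad \sum q_j\ge\sum p_j-1 .
\end{equation}
By (\ref{i1}) and (\ref{i2}), $q=l$ satisfies the first two conditions. By linear programming duality, the maximum of $\sum q_j$ under these two conditions is the minimum, over $\pi\ge0$, of
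\[
\sum l_j+\sum\pi_j(p_j-l_{j-1}-l_j)+\sum(g_j-l_j)\max\{0,1-\pi_j-\pi_{j+1}\}.
\]
Every proper subgraph of a 5-cycle is bipartite. So the minimum is attained at $\pi=\frac12\mathbf1$ or at a $0,1$ vector. In the first case the value is $\frac12\sum p_j$. This is at least $\sum p_j-1$, because the $v_j$ form a 5-cycle. In the second case, with $Z=\{j:\pi_j=0\}$, we must check that
\[
\sum_{j\in Z}p_j+\sum_{j,j+1\notin Z}l_j\le1+\sum_{j,j+1\in Z}g_j .
\]
Up to rotation there are eight sets $Z$.
\begin{center}\small
\begin{tabular}{l|l|l}
$Z$ & inequality & reason\\ \hline
$\emptyset$ & $l_0+l_1+l_2+l_3+l_4\le1$ & (\ref{i2}) twice, and (\ref{i3})\\
$0$ & $p_0+l_1+l_2+l_3\le1$ & (\ref{i2}) and (\ref{i3})\\
$0,2$ & $p_0+p_2+l_3\le1$ & (\ref{i3})\\
$0,1$ & $p_0+p_1+l_2+l_3\le1+g_0$ & (\ref{i4}) and (\ref{i5})\\
$0,1,3$ & $p_0+p_1+p_3\le1+g_0$ & (\ref{i6})\\
$0,1,2$ & $p_0+p_1+p_2+l_3\le1+g_0+g_1$ & (\ref{i4}), and (\ref{i1}) for $c_1=b_1$\\
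$0,1,2,3$ & $p_0+p_1+p_2+p_3\le1+g_0+g_1+g_2$ & (\ref{i7})\\
$\mathbb Z_5$ & $\sum p_j\le1+\sum g_j$ & $x(V(H))\le6$
\end{tabular}
\end{center}
Thus (\ref{q}) has a solution.

Choose a random stable set $Q$ as follows. Take $\{v_j,v_{j+1}\}$ with probability $q_j$, take $\{v_j\}$ with probability $p_j-q_{j-1}-q_j$, and take $\emptyset$ otherwise. By (\ref{q}) this is a probability distribution, and $v_j\in Q$ with probability $p_j$. Call $a_j$ or $b_j$ \emph{free} if it has no neighbour in $Q$. This has probability $1-p_j-p_{j+1}+q_j$, which is at least $\max(x_{a_j},x_{b_j})$. Some end of $e_j$ is free with probability $1-q_j\ge x_{a_{j-1}}+x_{b_{j+1}}$.

These are the conditions of the supply--demand theorem for the two ends of $e_j$. So we can randomly add to $Q$ at most one free end of $e_j$, in such a way that each end $c$ is added with overall probability $x_c$. Doing this for all five edges gives a random stable set with mean $x$.
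\end{proof}

\begin{theorem}\label{counter}
The graph $H$ is minimally t-imperfect, and every non-bipartite t-minor of $H$, including $H$ itself, satisfies (\ref{bf}). Hence the Bruhn--Fuchs conjecture is false.
\end{theorem}
\begin{proof}
Let $x^*$ be $\frac14$ on the $v_j$ and $\frac12$ elsewhere. Every cycle of $H$ contains at least two of the $v_j$, and every path between two of them has slack at least $\frac12$. So $x^*\in P(H)$. Since $x^*(V(H))=\frac{25}4>6$, the graph $H$ is t-imperfect.

Consider any $x\in P(H)\setminus\ST(H)$. By Lemma \ref{l12}, $\sum p_j>1+\sum g_j$. With (\ref{i7}) and its rotations, this gives
\begin{equation}\label{strict}
p_j>g_{j-1}+g_j\quad\mbox{for all }j .
\end{equation}
By (\ref{i1}), the edges $v_0c_0$ and $v_1c_0$ have slacks at least $p_1-g_0>0$ and $p_0-g_0>0$. So every vertex is incident with an inactive edge. All coordinates of $x$ are positive as well. For the $p_j$ this follows from (\ref{strict}). If $x_{a_0}=0$, then $g_1=1-x_{b_2}\ge p_2$. If $x_{b_2}=0$, then $g_1=1-x_{a_0}\ge p_1$. Both contradict (\ref{strict}).

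Thus, for each vertex $u$, the face $x_u=0$ of $P(H)$ is integral. So is the face on which all edges at $u$ are active. The first face is $P(H-u)$. The second is a copy of $P(H')$, where $H'$ is the t-contraction at $u$. Indeed, odd closed walks of $H$ and $H'$ correspond by deleting or inserting pairs of active edges at $u$. So all proper t-minors of $H$ are t-perfect, and the non-bipartite ones satisfy (\ref{bf}).

Finally, $H$ has no triangle, so $\frac25\mathbf1\in P(H)$. Its coordinates add up to 6. By Lemma \ref{l12} it lies in $\ST(H)$, so $\chi_f(H)\le\frac52$. As $H$ contains a 5-cycle, $\chi_f(H)=\frac52$. This is (\ref{bf}) with $k=2$.
\end{proof}

The five slacks $g_j$ and the slacks of the ten inequalities (\ref{i1}) add up to $25-4x(V(H))$. So $x^*$ is optimal for the unweighted relaxation, and all five edges $e_j$ are active at every optimum. The active edge reduction of \cite{hpy} deletes the two ends of an active edge and joins their neighbourhoods completely. Applied to $e_0,\dots,e_4$, it turns $H$ into $K_5$. The violated inequality $x(V(H))\le6$ is thus the clique inequality of $K_5$, lifted through five active edges. The uniform vector $\frac25\mathbf1$ does not detect it.

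\section{Conclusion}

On a planar graph, ELP solves the vertex cover problem for all nonnegative weights exactly when no t-minor is an odd wheel or $C_{10}^2$. On general graphs, the fractional chromatic numbers proposed by Bruhn and Fuchs do not suffice to characterize exactness.

Theorem \ref{planar} does not by itself give a polynomial time test for planar t-perfection. That would follow from a polynomial time method for detecting these t-minors in planar graphs. We have also not decided whether the system defining $P(G)$ is totally dual integral for every planar t-perfect graph.

The graph $H$ has a $K_5$ minor, so the Bruhn--Fuchs conjecture may still hold for graphs with no $K_5$ minor. It would also be useful to know whether infinitely many minimally t-imperfect graphs have a fractional extreme point with an active edge.

\end{document}
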